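# A Short Trajectory-Norm Proof of Stationarity and Consensus for Serverless Federated Critic Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem of FedCritic-MIMO, the serverless federated critic framework of Farajzadeh and Erol-Kantarci for open and disaggregated 6G radio access networks (RANs). The theorem bounds the stationarity and consensus errors of a compressed peer-to-peer gradient recursion with nonconvex objectives, correlated noise, and data-dependent fusion weights. Its original proof builds a per-round recursion for the squared disagreement by Young's inequality and then sums a geometric series. We instead measure the whole random trajectory in one root-mean-square norm. The triangle inequality then gives a single linear inequality for the consensus error, and the standard descent argument gives stationarity. No auxiliary lemma, tuning parameter, or unrolled recursion is needed. The theorem is recovered in full, with explicit constants and an explicit step-size limit. A separate refinement of the same argument gives the best possible coefficients in the consensus bound.**

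***Index Terms*—Serverless learning, federated critic learning, decentralized stochastic gradient descent, consensus, compressed communication, small-gain argument.**

## I. Introduction

In open and disaggregated 6G RANs, neighboring base stations (BSs) may have to learn coordinated policies without a common trainer. FedCritic [2] and its massive multiple-input multiple-output extension, FedCritic-MIMO [1], address this need by exchanging critic parameters between neighbors. In [1], the messages are event-triggered and sparsified, and the fusion weights are computed from measured interference.

These features complicate the analysis. Each BS holds only inexact copies of its neighbors' parameters. The fusion weights come from the same rollouts as the stochastic gradients, and interference can correlate the gradient noise across BSs. The main theorem of [1] shows that, for a fixed policy and a frozen regression objective, the critics nevertheless approach consensus and stationarity, up to errors determined by the step size and the accuracy of the copies.

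That theorem concerns only time averages, whereas its proof follows the disagreement from round to round. This paper bounds the time average directly, which removes most of the argument.

### A. Related Work

*1) Decentralized Stochastic Gradient Descent:* The usual nonconvex analysis combines the descent argument for stochastic gradient descent (SGD) [3] with a consensus estimate. Lian *et al.* [4] obtain the latter by expanding the iterates in powers of the mixing matrix. Koloskova *et al.* [5] and Alghunaim and Yuan [6] derive a recursion for the squared disagreement and then solve it. Takezawa *et al.* [7] refine the dependence on the spectrum of a fixed mixing matrix. However, these works assume exact communication.

*2) Compressed and Event-Triggered Gossip:* The average-preserving fusion rule of [1] has the form used in CHOCO-SGD, whose nonconvex analysis [8] assumes fixed weights and bounded second moments of the gradients. Zhai *et al.* [9] treat event-triggered gossip with fixed weights by unrolling a perturbed recursion. Neither result covers the setting of [1].

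*3) Small-Gain and Contraction Arguments:* Bounding a feedback loop through norms of whole signals is classical in control [10]. In distributed optimization, Xu *et al.* [11] use $\ell_2$ energies of error sequences, and Nedić *et al.* [12] use weighted supremum norms, both for deterministic gradient tracking. Round-by-round estimates of unsquared norms appear in the nonconvex analysis of Flynn *et al.* [13] and in the contraction framework of Larsson and Michelusi [14], which requires strong convexity.

*4) Positioning of This Work:* The theorem is due to [1], the sequence-norm viewpoint to [10]–[12], and the descent step to [3], [4]. Our contribution is the consensus argument: in a norm that averages over rounds, BSs, and randomness together, it reduces to one linear inequality. We know of no earlier proof of the theorem that proceeds in this way.

### B. Contributions

- We prove both bounds of [1, Theorem 1] under its own assumptions, starting from the update rule and using none of its lemmas. The entire proof is Appendix A, with the notation of Section III.
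- We obtain the explicit constants $C_1=2$, $C_2=L$, $C_3=C_4=24L^2$, and $C_5=C_6=24$, which [1] leaves unspecified.
- As a supplement, we determine the optimal coefficients and the exact step-size range of the consensus bound.

## II. System Model

### A. Network Setting and Critic Recursion

BS $n\in\{1,\dots,N\}$ holds shared critic parameters $\psi_n^t\in\mathbb R^d$ at round $t$. It takes a stochastic gradient step and then fuses:

$$
\widetilde\psi_n^{t+1}=\psi_n^t-\eta g_n^t,\qquad
\psi_n^{t+1}=\widetilde\psi_n^{t+1}+\sum_{b=1}^N w_{nb}^t\big(\widehat\psi_b^{t+1}-\widehat\psi_n^{t+1}\big).
\tag{1}
$$

Here $\mathbf W^t=[w_{nb}^t]$ is the fusion matrix, and $\widehat\psi_n^{t+1}$ is the public copy of $\widetilde\psi_n^{t+1}$. For a horizon $T\ge1$, the tracking error is measured by

$$
\varepsilon_t^2\triangleq\frac1N\sum_{n=1}^N\mathbb E\big\|\widetilde\psi_n^{t+1}-\widehat\psi_n^{t+1}\big\|_2^2,
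\qquad
\varepsilon^2\triangleq\frac1T\sum_{t=0}^{T-1}\varepsilon_t^2 .
\tag{2}
$$

In [1], the public copies are produced by event-triggered top-$k$ compression. We allow them to be arbitrary random vectors. Both the copies and $\mathbf W^t$ may depend on the data of round $t$.

### B. Optimization Problem Formulation

Let $F_n$ be the expected critic loss of BS $n$ with the policy, value head, and regression targets frozen. The objective is $F=\frac1N\sum_nF_n$, and $F^\star$ denotes a lower bound on it. The network average and the consensus error are

$$
\bar\psi^t\triangleq\frac1N\sum_{n=1}^N\psi_n^t,\qquad
\mathcal E_\psi^t\triangleq\frac1N\sum_{n=1}^N\|\psi_n^t-\bar\psi^t\|_2^2 .
$$

The goal is to bound the time averages of $\mathbb E\|\nabla F(\bar\psi^t)\|_2^2$ and $\mathbb E[\mathcal E_\psi^t]$.

## III. Reformulation in Trajectory Space

### A. Trajectory Norm

For sequences $\mathbf X=(\mathbf X^t)$ and $\mathbf Y=(\mathbf Y^t)$ of square-integrable random $d\times k$ matrices, with $k\in\{1,N\}$, define

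$$
\langle\mathbf X,\mathbf Y\rangle_T\triangleq\frac1{kT}\sum_{t=0}^{T-1}\mathbb E\operatorname{tr}\big[(\mathbf X^t)^\top\mathbf Y^t\big],
\qquad
\|\mathbf X\|_T^2\triangleq\langle\mathbf X,\mathbf X\rangle_T .
\tag{3}
$$

Thus $\|\mathbf X\|_T$ is the root-mean-square length of a column. It is an $L^2$ norm, so it obeys the triangle inequality. It also has two immediate properties.

**(a) Shift.** If $\mathbf X^0=\mathbf 0$, then $\|\mathbf X\|_T\le\|(\mathbf X^{t+1})_t\|_T$, because shifting replaces a zero term of the sum by a nonnegative one.

**(b) Multiplication.** If $N\times N$ matrices satisfy $\|\mathbf M^t\|_2\le c$ almost surely, then $\|(\mathbf X^t\mathbf M^t)_t\|_T\le c\|\mathbf X\|_T$. Indeed, $\|\mathbf X^t\mathbf M^t\|_{\mathrm F}\le c\|\mathbf X^t\|_{\mathrm F}$ holds pathwise, so no independence is needed.

### B. Stacked Variables

Let $\boldsymbol\Psi^t$, $\mathbf G^t$, $\mathbf E^t$, and $\mathbf Z^t$ be the $d\times N$ matrices whose $n$th columns are $\psi_n^t$, $g_n^t$, $\widetilde\psi_n^{t+1}-\widehat\psi_n^{t+1}$, and $\psi_n^t-\bar\psi^t$, respectively. Put $a^t\triangleq\nabla F(\bar\psi^t)$ and $z\triangleq\|\mathbf Z\|_T$. The quantities of interest are then norms:

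$$
\|a\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar\psi^t)\|_2^2,\qquad
z^2=\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal E_\psi^t],\qquad
\|\mathbf E\|_T=\varepsilon .
\tag{4}
$$

## IV. Proposed Convergence Analysis

### A. Design Rationale

Fusion contracts disagreement by a factor $\lambda<1$, while a gradient step expands it by a factor of at most $1+\eta L$. Noise, heterogeneity, and tracking error enter additively. Since the disagreement starts at zero, property (a) lets us place the same number $z$ on both sides of the update:

$$
z\le\lambda(1+\eta L)\,z+\text{(inputs)} .
$$

It remains only to solve for $z$.

### B. Convergence of the Shared Critic Recursion

The hypotheses below are those of [1, Assumption 1], where $\eta$ and $\lambda$ are written $\eta_{\mathrm c}$ and $\lambda_{\mathrm W}$. That paper requires a sufficiently small $\eta_{\max}$, and we give its value. Let $\mathbf J\triangleq\frac1N\mathbf 1\mathbf 1^\top$, and let $\mathcal F_t$ be the information available before the round-$t$ data are drawn, which includes $\boldsymbol\Psi^t$.

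**Assumption 1.**

**(A1)** Almost surely, every $\mathbf W^t$ is symmetric and doubly stochastic, with $\|\mathbf W^t-\mathbf J\|_2\le\lambda$ for a constant $\lambda\in[0,1)$.

**(A2)** Every $F_n$ is bounded below and has an $L$-Lipschitz gradient, where $L>0$.

**(A3)** The noise $\nu_n^t\triangleq g_n^t-\nabla F_n(\psi_n^t)$ satisfies $\mathbb E[\nu_n^t\mid\mathcal F_t]=0$ and

$$
\frac1N\sum_{n=1}^N\mathbb E\big[\|\nu_n^t\|_2^2\mid\mathcal F_t\big]\le\sigma_g^2,
\qquad
\mathbb E\bigg[\Big\|\frac1N\sum_{n=1}^N\nu_n^t\Big\|_2^2\,\bigg|\,\mathcal F_t\bigg]\le\sigma_{\mathrm{av}}^2 .
$$

**(A4)** For every $\psi$, $\frac1N\sum_n\|\nabla F_n(\psi)-\nabla F(\psi)\|_2^2\le\zeta^2$.

**(A5)** All BSs start from the same given point $\psi^0$, and $0<\eta\le\eta_{\max}\triangleq(1-\lambda)/(2L)$.

**Theorem 1** ([1, Theorem 1], with explicit constants)**.** *Let Assumption 1 hold, and put $\Delta\triangleq F(\psi^0)-F^\star$. For every $T\ge1$,*

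$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar\psi^t)\|_2^2
\le\frac{2\Delta}{\eta T}+L\eta\sigma_{\mathrm{av}}^2
+24L^2\,\frac{\eta^2(\sigma_g^2+\zeta^2)+\varepsilon^2}{(1-\lambda)^2}
\tag{5}
$$

*and*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal E_\psi^t]
\le24\,\frac{\eta^2(\sigma_g^2+\zeta^2)+\varepsilon^2}{(1-\lambda)^2}.
\tag{6}
$$

*Proof:* See Appendix A. ∎

**Corollary 1** ([1, Corollary 1])**.** *Let Assumption 1 hold, and draw $J_T$ uniformly from $\{0,\dots,T-1\}$, independently of training. If $\eta=c_\eta/\sqrt T$ with $0<c_\eta\le\eta_{\max}$ and $\varepsilon^2=\mathcal O(\log T/T)$, then*

$$
\mathbb E\|\nabla F(\bar\psi^{J_T})\|_2^2=\mathcal O(T^{-1/2})+\mathcal O(\log T/T).
$$

*If instead $\eta$ is fixed and $\limsup_T\varepsilon^2\le\bar\varepsilon^2$, then the limit superior of this expectation is at most the sum of the last two terms of (5), with $\bar\varepsilon$ in place of $\varepsilon$.*

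*Proof:* See Appendix B. ∎

**Remark 1.** The scope is the same as in [1]. The bounds are conditional on the tracking error and concern the frozen critic objective. They make no claim about the evolving actors.

### C. Comparison With the Original Proof

Both proofs use average preservation, a disagreement identity, and smoothness. Table I lists the steps that differ. The squared recursions of [5], [6] and the matrix-power expansions of [4], [9] are avoided in the same way.

**Table I. Steps of the two proofs.**

| Task | Proof in [1] | This paper |
|---|---|---|
| Separate the error sources | Young's inequality, tuned to the spectral gap | Triangle inequality |
| Control each round | Squared recursion with an auxiliary contraction factor | Not needed |
| Pass to the time average | Sum the recursion with a geometric series | Index shift (a) |
| Treat the gradient bias | A second Young inequality | An exact identity, as in [4] |

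## V. Tightness Results

This section shows that the short argument does not sacrifice accuracy. It is not needed for Theorem 1.

### A. Refined Consensus Bound

**Proposition 1.** *In Assumption 1, replace the upper limit on $\eta$ by the weaker condition $q\triangleq\lambda(1+\eta L)<1$. Then*

$$
z\le\frac{\lambda\eta}{\sqrt{1-q^2}}\,\sigma_g+\frac{\lambda\eta}{1-q}\,\zeta+\frac{1+\lambda}{1-q}\,\varepsilon .
\tag{7}
$$

*Proof:* See Appendix C. ∎

Under (A5), $1-q^2\ge(1-\lambda)/2$. Hence, up to absolute constants, the $\sigma_g^2$ terms in (5) and (6) need only one power of $(1-\lambda)^{-1}$. This matches the dependence known for exact communication [5].

### B. Two-Cell Example

Take $N=2$, $d=1$, $\psi^0=0$, and $\mathbf W^t=\mathbf J+\mu(\mathbf I-\mathbf J)$ with $\mu=\pm\lambda$. The matrix with $\mu=-\lambda$ is also used in the gradient-tracking lower bound of [15].

Let $f$ be an even $C^1$ function with $f''=-L$ for $|x|<R$ and $f''=L$ for $|x|>R$. Then $F_1(x)=f(x)-\zeta x$ and $F_2(x)=f(x)+\zeta x$ satisfy (A2) and (A4). Let $\nu_2^t=-\nu_1^t=\sigma_gs_t$ with independent uniform signs $s_t$, and let $\mathbf E^t=(-1)^{t+1}\varepsilon\,[1,-1]$.

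By symmetry, $\boldsymbol\Psi^t=y_t[1,-1]$ and $\mathcal E_\psi^t=y_t^2$. While $|y_t|\le R$, (1) gives

$$
y_{t+1}=\mu\big[(1+\eta L)y_t+\eta\zeta+\eta\sigma_gs_t\big]+(1-\mu)(-1)^{t+1}\varepsilon .
\tag{8}
$$

The inputs are bounded, so for any $T$ we can choose $R$ large enough that (8) holds for all $t<T$. For $q<1$, activating one input at a time gives the limits in Table II.

**Table II. Limiting disagreement in the two-cell example.**

| Nonzero input | $\mu$ | $\lim_{t\to\infty}(\mathbb E y_t^2)^{1/2}$ |
|---|---|---|
| $\sigma_g$ | $\lambda$ | $\lambda\eta\sigma_g/\sqrt{1-q^2}$ |
| $\zeta$ | $\lambda$ | $\lambda\eta\zeta/(1-q)$ |
| $\varepsilon$ | $-\lambda$ | $(1+\lambda)\varepsilon/(1-q)$ |

As $T\to\infty$, $z$ has the same limits, so no coefficient in (7) can be reduced. The last row concerns arbitrary public copies, and a particular compressor may do better.

If $q\ge1$, the input of the second row gives $y_t\ge t\lambda\eta\zeta$. Thus $q<1$ is necessary for a consensus bound that is uniform over horizons and admissible objectives.

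## VI. Conclusion

This paper proved the stationarity and consensus theorem of FedCritic-MIMO by working in the norm in which the theorem is stated. In that norm, consensus follows from one linear inequality, and stationarity follows from one telescoping sum. The argument covers data-dependent weights and arbitrary tracking errors, and it gives explicit constants. Deriving the decay of the tracking error from a given triggering schedule remains a separate question.

## Appendix A: Proof of Theorem 1

We may assume $\varepsilon<\infty$. The gradients are Lipschitz, the weights are bounded, and the noise and tracking errors are square integrable. By induction on $t$, so are the iterates, and every norm below is finite.

*Recursion.* By (A1), the update (1) reads

$$
\boldsymbol\Psi^{t+1}=(\boldsymbol\Psi^t-\eta\mathbf G^t)\mathbf W^t+\mathbf E^t(\mathbf I-\mathbf W^t).
\tag{A.1}
$$

Since $\mathbf W^t\mathbf J=\mathbf J$, right-multiplying by $\mathbf J$ gives

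$$
\boldsymbol\Psi^{t+1}\mathbf J=(\boldsymbol\Psi^t-\eta\mathbf G^t)\mathbf J .
\tag{A.2}
$$

Subtract (A.2) from (A.1). Because $\mathbf 1^\top(\mathbf W^t-\mathbf J)=\mathbf 0$, we may then remove the common vector $\bar\psi^t-\eta a^t$ from every column of $\boldsymbol\Psi^t-\eta\mathbf G^t$. This yields

$$
\mathbf Z^{t+1}=(\mathbf Z^t-\eta\mathbf D^t)(\mathbf W^t-\mathbf J)+\mathbf E^t(\mathbf I-\mathbf W^t),
\tag{A.3}
$$

where the $n$th column of $\mathbf D^t$ is

$$
g_n^t-a^t=\nu_n^t+\big[\nabla F_n(\psi_n^t)-\nabla F_n(\bar\psi^t)\big]+\big[\nabla F_n(\bar\psi^t)-\nabla F(\bar\psi^t)\big].
\tag{A.4}
$$

*Consensus.* By (A3), (A2), and (A4), the three terms in (A.4) have trajectory norms at most $\sigma_g$, $Lz$, and $\zeta$, respectively. Also, $\|\mathbf I-\mathbf W^t\|_2\le\|\mathbf I-\mathbf J\|_2+\lambda\le1+\lambda$. Taking norms in (A.3) and using (a) and (b), we obtain

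$$
z\le\lambda\|\mathbf Z-\eta\mathbf D\|_T+(1+\lambda)\varepsilon
\le\lambda z+\eta(\sigma_g+Lz+\zeta)+2\varepsilon .
\tag{A.5}
$$

Since $\eta L\le(1-\lambda)/2$, rearranging and applying the Cauchy–Schwarz inequality gives

$$
\frac{1-\lambda}{2}\,z\le\eta\sigma_g+\eta\zeta+2\varepsilon\le\sqrt{6\big(\eta^2\sigma_g^2+\eta^2\zeta^2+\varepsilon^2\big)} ,
$$

which is (6).

*Stationarity.* Let $\bar g^t\triangleq\frac1N\sum_ng_n^t$ and $h^t\triangleq\frac1N\sum_n\nabla F_n(\psi_n^t)$. By (A.2), $\bar\psi^{t+1}=\bar\psi^t-\eta\bar g^t$. Since $\nabla F$ is $L$-Lipschitz, $F(x+v)\le F(x)+\nabla F(x)^\top v+\frac L2\|v\|_2^2$ for all $x,v$ [16, Lemma 1.2.3]. Summing this inequality along the averaged iterates and taking expectations gives

$$
2\langle a,\bar g\rangle_T\le\frac{2\Delta}{\eta T}+L\eta\|\bar g\|_T^2 .
\tag{A.6}
$$

The vectors $a^t$ and $h^t$ are $\mathcal F_t$-measurable, so (A3) gives $\langle a,\bar g\rangle_T=\langle a,h\rangle_T$ and $\|\bar g\|_T^2\le\|h\|_T^2+\sigma_{\mathrm{av}}^2$. Moreover, $h^t-a^t$ is the average over $n$ of the middle term in (A.4), so $\|h-a\|_T\le Lz$. Using (A.6) and $L\eta\le1$,

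$$
\|a\|_T^2=\big(2\langle a,h\rangle_T-\|h\|_T^2\big)+\|h-a\|_T^2
\le\frac{2\Delta}{\eta T}+L\eta\sigma_{\mathrm{av}}^2+L^2z^2 .
$$

Substituting (6) for $z^2$ proves (5). ∎

## Appendix B: Proof of Corollary 1

Averaging over $J_T$ shows that the expectation equals the left side of (5). For $\eta=c_\eta/\sqrt T$, the right side is $\mathcal O(T^{-1/2}+\varepsilon^2)$. For fixed $\eta$, its first term vanishes as $T\to\infty$. ∎

## Appendix C: Proof of Proposition 1

Assume again that $\varepsilon<\infty$. The finiteness of $z$ and the first inequality in (A.5) do not use the limit on $\eta$. By (A3), the noise term in (A.4) is orthogonal, in the inner product (3), to $\mathbf Z$ and to the other two terms. Hence

$$
\|\mathbf Z-\eta\mathbf D\|_T^2\le\big((1+\eta L)z+\eta\zeta\big)^2+\eta^2\sigma_g^2 ,
$$

and the first inequality in (A.5) gives

$$
z\le\sqrt{(qz+\lambda\eta\zeta)^2+(\lambda\eta\sigma_g)^2}+(1+\lambda)\varepsilon .
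\tag{C.1}
$$

As in the noisy contraction argument of [14], we compare $z$ with the noise-only fixed point $u\triangleq\lambda\eta\sigma_g/\sqrt{1-q^2}$. If $z\le u$, then (7) holds.

Suppose that $z>u$. The planar vector $(qu,\lambda\eta\sigma_g)$ has length $u$, so the triangle inequality bounds the square root in (C.1) by $u+q(z-u)+\lambda\eta\zeta$. Therefore $(1-q)(z-u)\le\lambda\eta\zeta+(1+\lambda)\varepsilon$, which is (7). ∎
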